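\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\Prob}{\mathbb{P}}
\newcommand*{\ball}{\mathbb{B}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cD}{\mathcal{D}}
\newcommand*{\cG}{\mathcal{G}}
\newcommand*{\cL}{\mathcal{L}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\GP}{\mathcal{GP}}
\newcommand*{\bTheta}{\boldsymbol{\Theta}}
\newcommand*{\bSigma}{\boldsymbol{\Sigma}}
\newcommand*{\fntk}{f_{\mathrm{ntk}}}
\newcommand*{\defeq}{\coloneqq}
\newcommand*{\T}{\intercal}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

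\title{A Short Proof of the Infinite-Width Limit of\\ Jacobian-Regularised Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Yang showed that a wide multilayer perceptron (MLP), trained with a penalty on its input-output Jacobian, learns the kernel regressor of the Jacobian Neural Tangent Kernel (JNTK). Their proof uses the Master theorem for tensor programs and a perturbation analysis in three matrix norms. In this paper, we give a short self-contained proof under the same assumptions, at every depth, for both gradient flow and gradient descent. We compute only the mean of the finite JNTK, which takes one forward pass. A single perturbation estimate then shows both that the kernel concentrates at initialisation and that it stays constant during training. We also show by an example that the required width must depend on the output scale of the MLP, a dependence that the original statement leaves implicit.
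\end{abstract}

\section{Introduction}

A wide neural network trained on the squared loss behaves like a kernel method whose kernel is the Neural Tangent Kernel (NTK) \citep{Jacot2018,Lee2019,Arora2019}. \citet{Kim2024} extended this description to \emph{robust training}, where the loss also penalises the derivatives of the network at the training inputs. They introduced the Jacobian NTK (JNTK) and showed that, in the infinite-width limit, it is deterministic at initialisation and constant during training. Their main theorem concludes that a fully trained multilayer perceptron (MLP) is close to the associated kernel regressor.

Our goal is to prove this theorem simply. The original argument has three long parts. First, it writes the backward passes of the MLP and of its Jacobian as a tensor program, and invokes the Master theorem \citep{Yang2019,Yang2020} to handle the reuse of transposed weights. Second, it controls the kernel near initialisation through fourteen auxiliary results, and follows the weights in the $1$, $2$ and $\infty$ matrix norms. Third, it compares the training trajectory with that of a linear model, separately for short and long times.

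We replace these parts as follows. We regard the MLP and its Jacobian as one network with vector-valued neurons. Differentiating this network in a random direction of the parameter space gives the \emph{mean} of the JNTK by Chebyshev's inequality, with no transposed weights. Next, a telescoping sum shows that the JNTK is nearly constant on a large Euclidean ball around a typical initialisation. By Gaussian concentration, a function with this property is nearly deterministic, so the fluctuations at initialisation need no separate analysis. Finally, we read off the learnt prediction from a quantity that training nearly conserves.

Besides elementary analysis and probability, we use two textbook facts about Gaussian measures, both stated in Appendix~\ref{app:notation}. We use no result on tensor programs or on neural networks.

Section~\ref{sec:setup} fixes the model and the kernels. Section~\ref{sec:mean} treats the mean of the JNTK, and Section~\ref{sec:training} its concentration and the training dynamics. Section~\ref{sec:related} discusses earlier work. The complete proofs follow in the appendices.

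\section{Setup}
\label{sec:setup}

We write $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map, $\|\cdot\|_F$ is the Frobenius norm, and $\ball(\theta,R)$ is a closed Euclidean ball. For $\alpha\in[d_0]$, we let $\partial_\alpha$ be the derivative in the $\alpha$-th coordinate of the input $x$, and we let $\partial_0$ be the identity. The operators $\partial'_\beta$ act in the same way on a second input $x'$.

The model is that of \citet{Kim2024}. An MLP with $L$ hidden layers of width $d$ and output scale $\kappa>0$ maps $x\in\R^{d_0}$ to $f_\theta(x)\in\R$ by
\[
h^{(1)}=\phi(W^{(1)}x),\qquad
h^{(l)}=\phi\Big(\frac{W^{(l)}h^{(l-1)}}{\sqrt d}\Big)\quad(2\le l\le L),\qquad
f_\theta(x)=\frac{\kappa}{\sqrt d}\,W^{(L+1)}h^{(L)}.
\]
The vector $\theta$ collects all the weights, and its initial value $\theta_0$ has independent $\cN(0,1)$ entries. For a fixed $\lambda\in(0,1]$, robust training is the gradient flow $\frac{d}{dt}\theta_t=-\nabla\cL(\theta_t)$ of
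\[
\cL(\theta)\defeq\frac1{2N}\sum_{i=1}^N\Big(\big(f_\theta(x^{(i)})-y^{(i)}\big)^2+\lambda\sum_{\alpha\in[d_0]}\big(\partial_\alpha f_\theta(x^{(i)})\big)^2\Big).
\]

\begin{assumption}[Activation]\label{assm:activation}
The functions $\phi,\phi',\phi''$ are Lipschitz, and $\E_{z\sim\cN(0,1)}[\phi(z)^2]=1$.
\end{assumption}

\begin{assumption}[Dataset]\label{assm:data}
The training inputs $x^{(i)}$ and the test input $x^*$ are unit vectors, and $|y^{(i)}|\le1$ for all $i\in[N]$.
\end{assumption}

By the chain rule, the activation acts on a neuron and its input derivatives through the map
\[
\Phi(z_0,z_1,\ldots,z_{d_0})\defeq\big(\phi(z_0),\,\phi'(z_0)z_1,\ldots,\phi'(z_0)z_{d_0}\big)^\T .
\]

\begin{definition}[Kernels]\label{def:kernels}
Let $0\le\alpha,\beta\le d_0$. The \emph{finite JNTK} is
\[
\Theta_{d,\theta}(x,x')_{\alpha\beta}\defeq\big\langle\nabla_\theta\,\partial_\alpha f_\theta(x),\,\nabla_\theta\,\partial'_\beta f_\theta(x')\big\rangle .
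\]
Put $\Sigma^{(0)}(x,x')_{\alpha\beta}\defeq\partial_\alpha\partial'_\beta\langle x,x'\rangle$ and, for a Gaussian process $g\sim\GP(0,\Sigma^{(l)})$,
\[
\Sigma^{(l+1)}(x,x')\defeq\E\big[\Phi(g(x))\Phi(g(x'))^\T\big],\qquad
\Gamma^{(l)}(x,x')\defeq\E\big[\phi'(g(x)_0)\,\phi'(g(x')_0)\big].
\]
The \emph{limiting JNTK} is
\begin{equation}\label{eq:limit}
\Theta(x,x')_{00}\defeq\sum_{l=0}^L\Sigma^{(l)}(x,x')_{00}\prod_{k=l}^{L-1}\Gamma^{(k)}(x,x'),\qquad
\Theta(x,x')_{\alpha\beta}\defeq\partial_\alpha\partial'_\beta\,\Theta(x,x')_{00}.
\end{equation}
\end{definition}

Until we turn to training, we fix arbitrary inputs $x_1,\ldots,x_n\in\R^{d_0}$, with repetitions allowed. We put $m\defeq n(d_0+1)$ and
\[
u(\theta)\defeq\kappa^{-1}\big(\partial_\alpha f_\theta(x_j)\big)_{j,\alpha}\in\R^m,\qquad K(\theta)\defeq Du(\theta)\,Du(\theta)^\T,
\]
where $Du$ is the derivative in $\theta$. Neither $u$ nor $K$ depends on $\kappa$, and $K(\theta)$ is the Gram matrix of $\kappa^{-2}\Theta_{d,\theta}$ on these inputs. We write $\bSigma^{(l)}$ and $\bTheta$ for the corresponding $m\times m$ Gram matrices of $\Sigma^{(l)}$ and $\Theta$.

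\section{Infinite-width Limit of the Mean Kernel}
\label{sec:mean}

We begin with the only computation of a limit in the paper. It concerns the mean of the finite JNTK and says nothing about concentration.

\begin{theorem}[Convergence of the Mean JNTK]\label{thm:mean}
Under Assumption~\ref{assm:activation}, the derivatives in \eqref{eq:limit} exist, and
\[
\lim_{d\to\infty}\E K(\theta_0)=\bTheta,\qquad \sup_d\,\E\|K(\theta_0)\|^2<\infty .
\]
Moreover, $u(\theta_0)$ converges in distribution to $\cN(0,\bSigma^{(L)})$.
\end{theorem}

If $\xi$ is an independent standard Gaussian vector, then $\E K(\theta_0)$ is the covariance of the directional derivative $Du(\theta_0)\xi$. This derivative is computed from the input towards the output, so every layer multiplies by fresh Gaussian matrices. Given the earlier layers, the neurons of the next layer are therefore exactly independent and Gaussian, and the weak law of large numbers applies. Appendix~\ref{app:mean} gives the proof.

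\section{Concentration and Constancy of the JNTK}
\label{sec:training}

We next state our one perturbation estimate.

\begin{theorem}[Stability of the Gradient]\label{thm:stable}
Suppose that Assumption~\ref{assm:activation} holds. There is $C_L\ge1$, depending only on $L$, with the following property. For every $\gamma>0$ and $R=d^\gamma$, with probability tending to $1$ as $d\to\infty$,
\begin{equation}\label{eq:stable}
\|Du(\theta)\|\le R^{C_L}\quad\text{and}\quad\|Du(\theta)-Du(\theta_0)\|\le\frac{R^{C_L}}{\sqrt d}\qquad\text{for all }\theta\in\ball(\theta_0,2R).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:stable}, writes $Du$ as a sum of products and changes one factor at a time. From now on, we fix $\gamma\defeq1/(8C_L)$.

Theorem~\ref{thm:stable} already forces the kernel to concentrate. Fix an entry of $K$. Among the initialisations that satisfy \eqref{eq:stable}, those where the entry is at most its median have measure at least $1/3$, and so do those where it is at least its median. A typical Gaussian vector is within distance $R$ of both sets, so its entry is close to the median. Together with Theorem~\ref{thm:mean}, this gives the next result (Appendix~\ref{app:uniform}).

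\begin{theorem}[Uniform Convergence of the Finite JNTK]\label{thm:uniform}
Suppose that Assumption~\ref{assm:activation} holds. For every $\eta>0$ and all large enough $d$, with probability at least $1-6m^2\exp(-d^{2\gamma}/4)$,
\[
\big\|Du(\theta)Du(\theta')^\T-\bTheta\big\|_F\le\eta\qquad\text{for all }\theta,\theta'\in\ball(\theta_0,d^\gamma).
\]
In particular, $K(\theta_0)\to\bTheta$ almost surely, under any coupling of the different widths.
\end{theorem}

For training, we need the same non-degeneracy condition as \citet{Kim2024}.

\begin{assumption}[Full Rank]\label{assm:rank}
The Gram matrix of $\Theta$ on the training inputs has smallest eigenvalue $\lambda_0>0$.
\end{assumption}

Let $\Lambda\defeq\diag(1,\sqrt\lambda,\ldots,\sqrt\lambda)$ and $\Theta_\lambda\defeq\Lambda\Theta\Lambda$. Let $H$ be the Gram matrix of $\Theta_\lambda$ on the training inputs. Form $\mathbf k\in\R^{N(d_0+1)}$ by stacking the $0$-th rows of the matrices $\Theta_\lambda(x^*,x^{(i)})$, and $\mathbf y$ by stacking the vectors $(y^{(i)},0,\ldots,0)$. The kernel regressor is
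\[
\fntk(x^*)\defeq\mathbf k^\T H^{-1}\mathbf y .
\]

\begin{theorem}[MLPs Learnt by Robust Training]\label{thm:main}
Fix $\phi$ and $\lambda$, and suppose that Assumptions~\ref{assm:activation}, \ref{assm:data} and \ref{assm:rank} hold. For all $\epsilon,\delta>0$, there are $F,G>0$, depending only on $(x^{(1)},\ldots,x^{(N)},x^*,L,\delta,\epsilon)$, such that for every $\kappa>0$ and every width
\begin{equation}\label{eq:width}
d\ge\max\{F,\ \kappa^{-2/\gamma}\},
\end{equation}
the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\|\kappa^{-2}\Theta_{d,\theta_t}(x^{(i)},x^{(j)})-\Theta(x^{(i)},x^{(j)})\|_F\le\epsilon$ for all $t\ge0$ and $i,j\in[N]$.
\item[(ii)] $\cL(\theta_t)\le\exp(-\kappa^2\lambda\lambda_0t/N)\,\cL(\theta_0)$ for all $t\ge0$, and $\theta_t$ converges to a limit $\theta_\infty$.
\item[(iii)] If $\kappa\le G$, then $|f_{\theta_\infty}(x^*)-\fntk(x^*)|\le\epsilon$.
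\end{enumerate}
The same holds for gradient descent with any step size $0<s\le N/(\kappa^2\|H\|)$, where $t$ ranges over $0,s,2s,\ldots$
\end{theorem}

Appendix~\ref{app:main} contains the proof. Parts (i) and (ii) follow from the usual bound on the length of the trajectory. For (iii), we subtract from $f_\theta(x^*)$ the kernel prediction made from the network's own values and Jacobians on the training inputs. This difference is of order $\kappa$ at initialisation, changes little during training, and ends at $f_{\theta_\infty}(x^*)-\fntk(x^*)$.

Parts (ii) and (iii) give the main theorem of \citet[Theorem~4.6]{Kim2024}. Part (i), with $x^*=x^{(1)}$, gives their Theorem~4.5, and our Theorems~\ref{thm:mean} and~\ref{thm:uniform} contain their Theorems~3.1 and~4.3. As in their paper, $G$ is explicit and $F$ is not.

The quantifier over $\kappa$ needs a comment. Kim and Yang fix $\kappa$ as part of the model. It is missing from the arguments of their width threshold in the main text, although it enters the threshold in their detailed Theorem~J.3. Condition~\eqref{eq:width} displays this dependence. It cannot be dropped, because the theorem is false with a threshold that is uniform in $\kappa$.

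\begin{proposition}[Dependence of the Width on the Output Scale]\label{prop:scale}
Let $L=d_0=N=\lambda=1$, $x^{(1)}=y^{(1)}=1$ and $x^*=-1$. There is an activation satisfying Assumptions~\ref{assm:activation} and~\ref{assm:rank} such that, if $d\to\infty$ and $\kappa\sqrt d\to0$, the following hold with probability tending to $1$. Conclusion (i) fails for $\epsilon=1/2$. Also, either $\cL(\theta_t)\not\to0$ or $\liminf_{t\to\infty}|f_{\theta_t}(x^*)-\fntk(x^*)|>1/2$.
\end{proposition}

The example is given in Appendix~\ref{app:scale}. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Related Works and Conclusion}
\label{sec:related}

The JNTK and the limit theorems that we reprove are due to \citet{Kim2024}, who build on the result of \citet{Arora2019} for standard training. Losses containing input derivatives also arise for physics-informed networks. \citet{Lyu2026} gives finite-width guarantees for such networks with two layers. \citet{Gan2025} treat deep networks and higher derivatives, but take the kernel limit one layer at a time. For training, they assume a continuity condition on the gradient, which they verify for a shallow network with scalar input. \citet{Mosig2026} obtains rates for the backward passes of tensor programs by Gaussian conditioning, assuming non-degenerate Gram matrices and globally Lipschitz nonlinearities. The map $\Phi$ is in general not globally Lipschitz.

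Several of our ingredients are known. Layer-wise conditional Gaussianity is the standard route to Gaussian-process limits; see, for instance, \citet{Hanin2023}. Differentiating along the forward pass goes back to \citet{Wengert1964}, and probing a matrix with a random vector is familiar from trace estimation \citep{Hutchinson1989}. The mechanism behind Theorem~\ref{thm:stable}, that the output is only weakly sensitive to each single neuron, is due to \citet{Liu2020} for ordinary networks. The passage from concentration of sets to concentration around a median is L\'evy's classical argument \citep{Ledoux2001}. The bound on the trajectory length is standard \citep{Du2019,Chizat2019,Lee2019}, and our nearly conserved quantity is exactly conserved for a linear model.

In this paper, we combined these ingredients so that the stability estimate, which the analysis of training needs anyway, also gives concentration at initialisation. Only a mean is then left to compute, and a forward pass suffices for it. We have not tried to optimise $\gamma$ or to track how $F$ depends on the dataset.

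\begin{thebibliography}{99}
\small
\bibitem[Arora et~al.(2019)]{Arora2019}
Arora, S., Du, S.~S., Hu, W., Li, Z., Salakhutdinov, R., and Wang, R. (2019). On exact computation with an infinitely wide neural net. In \emph{NeurIPS}.

\bibitem[Chizat et~al.(2019)]{Chizat2019}
Chizat, L., Oyallon, E., and Bach, F. (2019). On lazy training in differentiable programming. In \emph{NeurIPS}.

\bibitem[Davidson and Szarek(2001)]{Davidson2001}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366.

\bibitem[Du et~al.(2019)]{Du2019}
Du, S., Lee, J., Li, H., Wang, L., and Zhai, X. (2019). Gradient descent finds global minima of deep neural networks. In \emph{ICML}.

\bibitem[Gan et~al.(2025)]{Gan2025}
Gan, W., Li, Y., Lin, Q., and Shi, Z. (2025). Neural tangent kernel of neural networks with loss informed by differential operators. arXiv:2503.11029.

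\bibitem[Hanin(2023)]{Hanin2023}
Hanin, B. (2023). Random neural networks in the infinite width limit as Gaussian processes. \emph{Annals of Applied Probability}, 33.

\bibitem[Hutchinson(1989)]{Hutchinson1989}
Hutchinson, M.~F. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Communications in Statistics: Simulation and Computation}, 18.

\bibitem[Jacot et~al.(2018)]{Jacot2018}
Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. In \emph{NeurIPS}.

\bibitem[Kim and Yang(2024)]{Kim2024}
Kim, T. and Yang, H. (2024). An infinite-width analysis on the Jacobian-regularised training of a neural network. In \emph{ICML}. arXiv:2312.03386.

\bibitem[Ledoux(2001)]{Ledoux2001}
Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

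\bibitem[Lee et~al.(2019)]{Lee2019}
Lee, J., Xiao, L., Schoenholz, S., Bahri, Y., Novak, R., Sohl-Dickstein, J., and Pennington, J. (2019). Wide neural networks of any depth evolve as linear models under gradient descent. In \emph{NeurIPS}.

\bibitem[Liu et~al.(2020)]{Liu2020}
Liu, C., Zhu, L., and Belkin, M. (2020). On the linearity of large non-linear models: when and why the tangent kernel is constant. In \emph{NeurIPS}. arXiv:2010.01092.

\bibitem[Lyu(2026)]{Lyu2026}
Lyu, Z. (2026). Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357.

\bibitem[Maurey(1991)]{Maurey1991}
Maurey, B. (1991). Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1:188--197.

\bibitem[Mosig Garc\'ia(2026)]{Mosig2026}
Mosig Garc\'ia, E. (2026). Quantitative limits of tensor programs for backward passes and gradient descent. arXiv:2612.37191.

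\bibitem[Wengert(1964)]{Wengert1964}
Wengert, R.~E. (1964). A simple automatic derivative evaluation program. \emph{Communications of the ACM}, 7:463--464.

\bibitem[Yang(2019)]{Yang2019}
Yang, G. (2019). Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. In \emph{NeurIPS}.

\bibitem[Yang(2020)]{Yang2020}
Yang, G. (2020). Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.
\end{thebibliography}

\appendix

\section{Additional Notations and Two Gaussian Facts}
\label{app:notation}

We extend $\Phi$ to $\R^m$ by applying it to each of the $n$ blocks, and to $d\times m$ matrices by applying it to each row. We write $Z_i$ for the $i$-th row of a matrix $Z$, viewed as a vector. The nonzero entries of $D\Phi(z)$ have the form $\phi'(z_{j0})$ or $\phi''(z_{j0})z_{j\alpha}$. As $\phi'$ and $\phi''$ are bounded and Lipschitz, there is a constant $C$ such that for all $z,z'\in\R^m$,
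\begin{equation}\label{eq:Phi}
\|\Phi(z)\|+\|D\Phi(z)\|\le C(1+\|z\|),\qquad
\|D\Phi(z)-D\Phi(z')\|\le C(1+\|z\|)\,\|z-z'\|.
\end{equation}

Let $A^{(0)}\in\R^{d_0\times m}$ have $x_j$ as its column $(j,0)$, and the basis vector $e_\alpha$ as its column $(j,\alpha)$ for $\alpha\ge1$. Define
\begin{equation}\label{eq:forward}
Z^{(l)}\defeq W^{(l)}A^{(l-1)}\quad(l\in[L+1]),\qquad A^{(l)}\defeq d^{-1/2}\,\Phi(Z^{(l)})\quad(l\in[L]).
\end{equation}
By the chain rule, column $(j,\alpha)$ of $A^{(l)}$ is $d^{-1/2}\partial_\alpha h^{(l)}(x_j)$. Hence the single row of $Z^{(L+1)}$ is $u(\theta)$.

A dot denotes the derivative in a direction $\xi=(\xi^{(1)},\ldots,\xi^{(L+1)})$ of the parameter space. Let $\cD^{(l)}$ be the linear map on $(\R^{d\times m},\|\cdot\|_F)$ that applies $D\Phi(Z^{(l)}_i)$ to the $i$-th row, for each $i$. Differentiating \eqref{eq:forward} gives
\begin{equation}\label{eq:tangent}
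\dot A^{(0)}=0,\qquad \dot Z^{(l)}=W^{(l)}\dot A^{(l-1)}+\xi^{(l)}A^{(l-1)},\qquad \dot A^{(l)}=d^{-1/2}\,\cD^{(l)}\dot Z^{(l)},
\end{equation}
and the single row of $\dot Z^{(L+1)}$ is $Du(\theta)\xi$.

We use the following two facts.
\begin{enumerate}
\item[(G1)] A matrix with independent $\cN(0,1)$ entries, at most $d$ rows and at most $d$ columns has operator norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$ \citep[Theorem~II.13]{Davidson2001}.
\item[(G2)] If $\zeta$ is a standard Gaussian vector of any dimension, $\mathcal A$ is a closed set of positive measure and $R>0$, then $\Prob(\operatorname{dist}(\zeta,\mathcal A)>R)\le e^{-R^2/4}/\Prob(\zeta\in\mathcal A)$ \citep{Maurey1991}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:mean}}
\label{app:mean}

Take $\theta=\theta_0$, let $\xi$ be an independent copy of $\theta_0$, and put $Y^{(l)}_i\defeq(Z^{(l)}_i,\dot Z^{(l)}_i)\in\R^{2m}$. By \eqref{eq:forward} and \eqref{eq:tangent}, conditionally on $(W^{(k)},\xi^{(k)})_{k<l}$, the vectors $Y^{(l)}_i$ are independent with law $\cN(0,S_d^{(l-1)})$. Here $S_d^{(0)}=S^{(0)}\defeq\diag(\bSigma^{(0)},\bSigma^{(0)})$ and, for $l\in[L]$,
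\[
S^{(l)}_d=\frac1d\sum_{i=1}^d\psi(Y_i^{(l)}),\qquad
\psi(z,\dot z)\defeq
\begin{pmatrix}\Phi(z)\\ D\Phi(z)\dot z\end{pmatrix}\begin{pmatrix}\Phi(z)\\ D\Phi(z)\dot z\end{pmatrix}^{\!\T}
+\begin{pmatrix}0\\ \Phi(z)\end{pmatrix}\begin{pmatrix}0\\ \Phi(z)\end{pmatrix}^{\!\T}.
\]
The function $\psi$ is continuous, and $\|\psi(y)\|\le C'(1+\|y\|^4)$ by \eqref{eq:Phi}.

\paragraph{Moments.} For each integer $k\ge1$, conditional Gaussianity and Jensen's inequality give
\[
\E\|Y_1^{(l+1)}\|^{2k}\le C_k\,\E\|S_d^{(l)}\|^k\le C_k\,\E\|\psi(Y_1^{(l)})\|^k\le C_k'\big(1+\E\|Y_1^{(l)}\|^{4k}\big).
\]
By induction on $l$,
\begin{equation}\label{eq:moments}
\text{each moment of $Y_i^{(l)}$ and $S_d^{(l)}$ is bounded, uniformly in $d$ and over bounded sets of inputs.}
\end{equation}
Since $\|K\|\le\operatorname{tr}K=\E_\xi\|Du\,\xi\|^2$, we get $\E\|K\|^2\le\E\|Y_1^{(L+1)}\|^4$, which is bounded.

\paragraph{Convergence.} For positive semidefinite $S$, let $\Psi(S)\defeq\E\,\psi(S^{1/2}\zeta)$ with $\zeta\sim\cN(0,I_{2m})$. The map $\Psi$ is continuous, by the continuity of the square root and dominated convergence. Conditional independence gives
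\[
\E\big\|S_d^{(l)}-\Psi(S_d^{(l-1)})\big\|_F^2\le d^{-1}\,\E\|\psi(Y_1^{(l)})\|_F^2\longrightarrow0 .
\]
By Chebyshev's inequality and induction, $S_d^{(l)}\to S^{(l)}\defeq\Psi(S^{(l-1)})$ in probability, and hence in $L^1$ by \eqref{eq:moments}. So $Y_1^{(L+1)}=(u,Du\,\xi)$ converges in distribution to $\cN(0,S^{(L)})$, and its covariance $\E S_d^{(L)}$ converges to $S^{(L)}$. The lower right block of this covariance is $\E K$.

Suppose that $S^{(l)}=\diag(\bSigma^{(l)},T^{(l)})$, as is the case for $l=0$ with $T^{(0)}=\bSigma^{(0)}$. Then the two halves of $(z,\dot z)\sim\cN(0,S^{(l)})$ are independent and centred. Therefore $S^{(l+1)}=\diag(\bSigma^{(l+1)},T^{(l+1)})$, where
\begin{equation}\label{eq:T}
T^{(l+1)}=\bSigma^{(l+1)}+\E\big[D\Phi(z)\,T^{(l)}D\Phi(z)^\T\big].
\end{equation}
This proves the claim about $u(\theta_0)$, and shows that $\E K\to T^{(L)}$.

\paragraph{Identification of the limit.} Apply the above to a pair of inputs $x,x'$. The kernels $\bar\Theta_d\defeq\kappa^{-2}\,\E\,\Theta_{d,\theta_0}$ converge pointwise to a kernel $\bar\Theta$, and by \eqref{eq:moments} they are locally bounded, uniformly in $d$. The limit is continuous because $\Psi$ is. Entry $(j,0)$ of $D\Phi(z)\dot z$ is $\phi'(z_{j0})\dot z_{j0}$, so the $00$ entries in \eqref{eq:T} obey $T^{(l+1)}_{00}=\Sigma^{(l+1)}_{00}+\Gamma^{(l)}T^{(l)}_{00}$. Unrolling this recursion gives $\bar\Theta_{00}=\Theta_{00}$.

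The function $f_\theta(x)$ is $C^2$ jointly in $(x,\theta)$. Thus, for $\alpha\ge1$ and $\beta\ge0$, the fundamental theorem of calculus and Fubini's theorem, justified by \eqref{eq:moments}, give
\[
\bar\Theta_d(x+se_\alpha,x')_{0\beta}-\bar\Theta_d(x,x')_{0\beta}=\int_0^s\bar\Theta_d(x+te_\alpha,x')_{\alpha\beta}\,dt .
\]
By dominated convergence, $\bar\Theta$ satisfies the same identity. By continuity, $\bar\Theta_{\alpha\beta}=\partial_\alpha\bar\Theta_{0\beta}$. Exchanging the roles of $x$ and $x'$ gives $\bar\Theta_{0\beta}=\partial'_\beta\bar\Theta_{00}$. So the derivatives in \eqref{eq:limit} exist and $\bar\Theta=\Theta$. \qed

\section{Proof of Theorem~\ref{thm:stable}}
\label{app:stable}

Write $a\lesssim b$ if $a\le R^{c}\,b$ for all large $d$, with an exponent $c$ that depends only on $L$. Since $R\to\infty$, every constant is $\lesssim1$. A subscript $0$ marks a value at $\theta_0$, and $\Delta$ denotes the change from $\theta_0$ to $\theta\in\ball(\theta_0,2R)$. All the bounds below are uniform in $\theta$.

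With probability tending to $1$,
\begin{equation}\label{eq:event}
\max_l\|W_0^{(l)}\|\le3\sqrt d\qquad\text{and}\qquad\max_{l,i}\|(Z_0^{(l)})_i\|\le R .
\end{equation}
The first bound is (G1). The second follows from \eqref{eq:moments}, Markov's inequality for a moment of order greater than $1/\gamma$, and the union bound. We work on this event, where $\|W^{(l)}\|\lesssim\sqrt d$ and, by \eqref{eq:Phi}, $\|A_0^{(l)}\|_F\lesssim1$.

\paragraph{Change of the neurons.} We claim that
\begin{equation}\label{eq:change}
\|\Delta Z^{(l)}\|_F\lesssim1\qquad\text{and}\qquad\|\Delta A^{(l)}\|_F\lesssim d^{-1/2}.
\end{equation}
We argue by induction, starting from $\Delta A^{(0)}=0$. The first bound at layer $l$ follows from the second at layer $l-1$, because
\[
\Delta Z^{(l)}=(\Delta W^{(l)})A_0^{(l-1)}+W^{(l)}\Delta A^{(l-1)}.
\]
All rows of $Z_0^{(l)}$ and $Z^{(l)}$ then lie in a ball of radius $\lesssim1$ around the origin. On this ball $\|D\Phi\|\lesssim1$, which gives the second bound at layer $l$, and also $\|\cD^{(l)}\|\lesssim1$.

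\paragraph{Change of the gradient.} Let $V^{(l)}$ be left multiplication by $d^{-1/2}W^{(l)}$, so that $\|V^{(l)}\|\lesssim1$ and $\|\Delta V^{(l)}\|\lesssim d^{-1/2}$. For a unit vector $\xi$, unrolling \eqref{eq:tangent} gives
\[
Du(\theta)\xi=\sum_{l=1}^{L+1}\big(V^{(L+1)}\cD^{(L)}\big)\cdots\big(V^{(l+1)}\cD^{(l)}\big)\big(\xi^{(l)}A^{(l-1)}\big).
\]
Every factor has norm $\lesssim1$, so $\|Du(\theta)\|\lesssim1$.

Expand the change of each product as a telescoping sum. In each term, one factor is replaced by its change, the factors to its left are taken at $\theta_0$, and those to its right are taken at $\theta$. The terms containing $\Delta V^{(k)}$ or $\Delta A^{(l-1)}$ are $\lesssim d^{-1/2}$. The other terms have the form
\[
\cP^{(k)}(\Delta\cD^{(k)})\,U,\qquad\text{where }\|U\|_F\lesssim1\text{ and }\cP^{(k)}\defeq V_0^{(L+1)}\big(\cD_0^{(L)}V_0^{(L)}\big)\cdots\big(\cD_0^{(k+1)}V_0^{(k+1)}\big).
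\]

In the standard bases, the maps $\cP^{(k)}:\R^{d\times m}\to\R^m$ with $k\in[L]$ have $Ldm^2$ coefficients in total. Each coefficient equals $d^{-1/2}W_0^{(L+1)}b$, where $b\in\R^d$ is a function of $W_0^{(1)},\ldots,W_0^{(L)}$ alone and satisfies $\|b\|\lesssim1$ on the event \eqref{eq:event}. Given these $L$ matrices, $W_0^{(L+1)}b\sim\cN(0,\|b\|^2)$. So the event that $|W_0^{(L+1)}b|\le R\|b\|$ for all these $b$ has probability at least $1-2Ldm^2e^{-R^2/2}\to1$. On its intersection with \eqref{eq:event}, all the coefficients are $\lesssim d^{-1/2}$. By \eqref{eq:Phi}, the Cauchy--Schwarz inequality and \eqref{eq:change},
\[
\big\|\cP^{(k)}(\Delta\cD^{(k)})U\big\|\lesssim d^{-1/2}\sum_{i=1}^d\|\Delta Z_i^{(k)}\|\,\|U_i\|\le d^{-1/2}\,\|\Delta Z^{(k)}\|_F\|U\|_F\lesssim d^{-1/2}.
\]
The number of terms depends only on $L$, so $\|Du(\theta)-Du(\theta_0)\|\lesssim d^{-1/2}$. \qed

\section{Proof of Theorem~\ref{thm:uniform}}
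\label{app:uniform}

Let $R=d^\gamma$, so that $R^{C_L}=d^{1/8}$. Let $\cG$ be the set of initialisations for which \eqref{eq:stable} holds. It is closed, and has Gaussian measure at least $5/6$ for large $d$. For $\bar\theta\in\cG$,
\begin{equation}\label{eq:flat}
\big\|Du(\theta)Du(\theta')^\T-K(\bar\theta)\big\|\le2d^{-1/4}\qquad\text{for all }\theta,\theta'\in\ball(\bar\theta,2R).
\end{equation}

Fix an entry $(p,q)$, and let $M_d$ be a median of $K(\theta_0)_{pq}$. The closed sets $\cG\cap\{K_{pq}\le M_d\}$ and $\cG\cap\{K_{pq}\ge M_d\}$ each have measure at least $1/3$. By (G2), with probability at least $1-6e^{-R^2/4}$, each of them has a point within distance $R$ of $\theta_0$. Applying \eqref{eq:flat} at these two points gives
\begin{equation}\label{eq:median}
\big|\big(Du(\theta)Du(\theta')^\T\big)_{pq}-M_d\big|\le2d^{-1/4}\qquad\text{for all }\theta,\theta'\in\ball(\theta_0,R).
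\end{equation}

In particular, $K(\theta_0)_{pq}-M_d\to0$ in probability. This difference is bounded in $L^2$, by Theorem~\ref{thm:mean} and the inequality $M_d^2\le2\,\E[K(\theta_0)_{pq}^2]$. Hence its mean tends to $0$, and $M_d\to\bTheta_{pq}$ by Theorem~\ref{thm:mean}. The union bound over the $m^2$ entries in \eqref{eq:median} now gives the first claim. The failure probabilities are summable in $d$, so the Borel--Cantelli lemma gives the second. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Take $x^{(1)},\ldots,x^{(N)},x^*$ as the inputs that define $u$. Let $v(\theta)$ consist of the $N$ training blocks of $u(\theta)$, each multiplied by $\Lambda$, and put $r\defeq\kappa v-\mathbf y$. Then
\[
\cL=\frac{\|r\|^2}{2N},\qquad\nabla\cL=\frac\kappa N\,Dv^\T r .
\]
Let $\mu\ge\lambda\lambda_0$ be the smallest eigenvalue of $H$. Define
\[
\mathbf c\defeq H^{-1}\mathbf k,\qquad Q(\theta)\defeq f_\theta(x^*)-\kappa\,\mathbf c^\T v(\theta).
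\]

\paragraph{Choice of the constants.} Choose $B\ge1$ such that a $\cN(0,\bSigma^{(L)})$ vector has norm at least $B$ with probability less than $\delta/2$. Set
\[
G\defeq\min\Big\{1,\ \frac{\epsilon}{2B(1+\|\mathbf c\|)}\Big\},\qquad
\eta\defeq\min\Big\{\epsilon,\ \frac\mu2,\ \frac{\epsilon\mu}{4(1+\|\mathbf c\|)(B+\sqrt N)}\Big\}.
\]
By Theorems~\ref{thm:mean} and~\ref{thm:uniform}, there is $F$ such that for $d\ge F$, with probability at least $1-\delta$, we have both $\|u(\theta_0)\|\le B$ and the uniform bound of Theorem~\ref{thm:uniform}. This event involves neither $\kappa$ nor the labels, and the rest of the proof is deterministic.

Since $\|\Lambda\|\le1$ and $\mathbf k^\T=\mathbf c^\T H$, for all $\theta,\theta'\in\ball\defeq\ball(\theta_0,d^\gamma)$ we have
\begin{equation}\label{eq:ball}
\|Dv(\theta)Dv(\theta')^\T-H\|\le\frac\mu2,\qquad
\|DQ(\theta)Dv(\theta')^\T\|\le\kappa\eta(1+\|\mathbf c\|).
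\end{equation}
In particular, $\|Dv\|^2\le2\|H\|$ on $\ball$. Writing $r_t\defeq r(\theta_t)$, we also have $\|r_0\|\le\kappa B+\sqrt N$, and $1/\kappa\le d^{\gamma/2}$ by \eqref{eq:width}. After enlarging $F$, independently of $\kappa$, we get
\begin{equation}\label{eq:length}
\ell\defeq\frac{2\sqrt{2\|H\|}}{\kappa\mu}\,\|r_0\|\le\frac{2\sqrt{2\|H\|}}{\mu}\big(B+\sqrt N\,d^{\gamma/2}\big)<d^\gamma .
\end{equation}

\paragraph{Gradient flow.} The field $\nabla\cL$ is locally Lipschitz, so the flow exists and is unique at least until it leaves $\ball$. Up to that time, $\frac{d}{dt}r_t=-\frac{\kappa^2}{N}Dv\,Dv^\T r_t$, and the eigenvalues of $Dv\,Dv^\T$ are at least $\mu/2$. Hence
\begin{equation}\label{eq:decay}
\|r_t\|\le e^{-\kappa^2\mu t/(2N)}\|r_0\|,\qquad\frac{\kappa^2}{N}\int_0^t\|r_{t'}\|\,dt'\le\frac{2\|r_0\|}{\mu}.
\end{equation}
The speed of the flow is at most $\frac\kappa N\sqrt{2\|H\|}\,\|r_t\|$, so the trajectory has length at most $\ell$. By \eqref{eq:length}, it never leaves $\ball$, and it converges. This proves (i) and (ii).

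By \eqref{eq:ball}, $|\frac d{dt}Q(\theta_t)|\le\eta(1+\|\mathbf c\|)\frac{\kappa^2}N\|r_t\|$. Also, $|Q(\theta_0)|\le\kappa B(1+\|\mathbf c\|)$. If $\kappa\le G$, then \eqref{eq:decay} gives
\[
|Q(\theta_\infty)|\le(1+\|\mathbf c\|)\Big(\kappa B+\frac{2\eta(B+\sqrt N)}{\mu}\Big)\le\epsilon .
\]
Since $\kappa v(\theta_\infty)=\mathbf y$, we have $Q(\theta_\infty)=f_{\theta_\infty}(x^*)-\fntk(x^*)$. This proves (iii).

\paragraph{Gradient descent.} Index the iterates by $k=t/s$, and let $\tau\defeq s\kappa^2/N\le1/\|H\|$. Suppose that $\theta_j\in\ball$ and $\|r_j\|\le(1-\tau\mu/2)^j\|r_0\|$ for all $j\le k$. Then $\tau\sum_{j\le k}\|r_j\|\le2\|r_0\|/\mu$. So the first $k+1$ steps have total length at most $\ell$, and $\theta_{k+1}\in\ball$. We have $r_{k+1}=(I-\tau H_k)r_k$, where $H_k$ is the average of $Dv(\theta)Dv(\theta_k)^\T$ over the segment from $\theta_k$ to $\theta_{k+1}$. By \eqref{eq:ball},
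\[
\|I-\tau H_k\|\le\|I-\tau H\|+\tau\mu/2=1-\tau\mu/2,
\]
which closes the induction and proves (i) and (ii). Averaging $DQ$ over the same segment gives $|Q(\theta_{k+1})-Q(\theta_k)|\le\eta(1+\|\mathbf c\|)\tau\|r_k\|$, and summing over $k$ proves (iii) as before. \qed

\section{Proof of Proposition~\ref{prop:scale}}
\label{app:scale}

Let $\rho:\R\to[0,1]$ be smooth, supported in $[1,2]$ and not identically zero. For a large constant $\nu$, take
\[
\phi(z)\defeq c_\nu\big(1+\nu^{-1}\rho(z)\sin(\nu^2z)\big),
\]
where the normalising factor $c_\nu$ tends to $1$ as $\nu\to\infty$. Assumption~\ref{assm:activation} holds. Below, the constants in $O(\cdot)$ depend only on $\rho$. We first choose $\nu$ large and then let $d\to\infty$.

\paragraph{The kernel regressor.} With $\zeta\sim\cN(0,1)$,
\[
\Theta(x,x')_{00}=\E\big[\phi(\zeta x)\phi(\zeta x')\big]+\E\big[x\phi'(\zeta x)\,x'\phi'(\zeta x')\big].
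\]
Hence $H\succeq\E[qq^\T]$ for $q\defeq(\phi'(\zeta),\,\phi'(\zeta)+\zeta\phi''(\zeta))^\T$. As $\nu\to\infty$, uniformly in $\zeta$,
\[
\diag(\nu^{-1},\nu^{-3})\,q=\rho(\zeta)\big(\cos(\nu^2\zeta),\,-\zeta\sin(\nu^2\zeta)\big)^\T+o(1).
\]
By the Riemann--Lebesgue lemma, the second-moment matrix of this vector tends to $\frac12\diag(\E[\rho(\zeta)^2],\E[\zeta^2\rho(\zeta)^2])$. So $H\succeq c\nu^2I$ for large $\nu$, with $c>0$ depending only on $\rho$, and Assumption~\ref{assm:rank} holds. Since $\phi'(-\zeta)\,q=0$, we have $\mathbf k=\E[\phi(-\zeta)(\phi(\zeta),\zeta\phi'(\zeta))^\T]=O(\nu)$. Therefore $\fntk(-1)=O(1/\nu)$.

\paragraph{The trained network.} Write $f_t(x)=\kappa d^{-1/2}\sum_ia_{t,i}\,\phi(w_{t,i}x)$ and $\sigma_t\defeq\int_0^t(1-f_{t'}(1))\,dt'$. With probability tending to $1$, at least $d/2$ indices have $w_{0,i}<1$, and $\|a_0\|\le2\sqrt d$. On this event $\kappa\|a_0\|\to0$, so $\|r_0\|\le2$ for large $d$. As $f_t$ is linear in $a_t$,
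\[
\tfrac{d}{dt}\|a_t\|^2=-2(f_t(1)-1)f_t(1)-2f_t'(1)^2\le2(1-f_t(1)),
\]
and therefore
\begin{equation}\label{eq:a}
\|a_t\|^2-\|a_0\|^2\le2\sigma_t .
\end{equation}

If $w_{0,i}<1$, then $\phi$ is constant near $w_{0,i}$. This weight never moves, and $a_{t,i}-a_{0,i}=\kappa c_\nu d^{-1/2}\sigma_t$. It follows that $\kappa c_\nu|\sigma_t|/\sqrt2\le\|a_t\|+\|a_0\|$. Together with \eqref{eq:a}, this gives
\[
\kappa\|a_t\|\le\kappa\|a_0\|+2\sqrt2/c_\nu\le3
\]
for large $\nu$ and $d$. Any two values of $\phi$ differ by at most $2c_\nu/\nu$, so $|f_t(1)-f_t(-1)|=O(1/\nu)$ for all $t$. If the loss tends to $0$, then $f_t(1)\to1$, and $\liminf_{t}|f_t(-1)-\fntk(-1)|\ge1-O(1/\nu)>1/2$.

Finally, suppose that (i) holds with $\epsilon=1/2$. Then $\|r_t\|\le2\exp(-\kappa^2(c\nu^2-\frac12)t)$, so $f_t(1)\to1$ and $\kappa^2|\sigma_t|=O(\nu^{-2})$. By \eqref{eq:a}, $|f_t(1)|\le2c_\nu\kappa\|a_t\|\le2c_\nu\kappa\|a_0\|+O(1/\nu)<1/2$ for all $t$, which is a contradiction. \qed

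\end{document}
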